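# Moreau–Yosida Regularization Beyond Type (D) and Uniqueness of Hahn–Banach Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Marques Alves and Svaiter proved that their Moreau–Yosida regularization of an operator of type (D) is maximal monotone, and that an explicit formula turns each convex representation of the operator into one of the regularization. We determine all maximal monotone operators for which these two conclusions hold together. The answer does not depend on the regularization parameter, and it is expressed through the norm-preserving extensions of functionals to the bidual. It follows that type (D) is necessary for these conclusions in Hahn–Banach smooth spaces, such as $c_0$. We also construct examples showing that it is not necessary in any non-Asplund space. Type (D) is necessary under every equivalent norm exactly when the space is reflexive. For a separable space, it is necessary under some equivalent norm exactly when the dual is separable.

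**Keywords** Maximal monotone operator · Operators of type (D) · Moreau–Yosida regularization · Hahn–Banach smoothness · Asplund spaces

**Mathematics Subject Classifications (2020)** 47H05 · 46B20 · 46B10 · 49J52

## 1 Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $\langle x^{**},x^*\rangle$ is the value of $x^{**}\in X^{**}$ at $x^*\in X^*$. Operators are identified with their graphs. The *Gossez closure* [6] of a maximal monotone operator $T:X\rightrightarrows X^*$ is

$$\widetilde T=\{(z^{**},x^*)\in X^{**}\times X^*\mid \langle z^{**}-y,x^*-y^*\rangle\ge 0\ \ \forall (y,y^*)\in T\}.$$

One says that $T$ is of *type (D)* when each point of $\widetilde T$ is a weak\*×norm limit of a bounded net in $T$. For the duality mapping $J=\partial\frac12\|\cdot\|^2$, the closure $\widetilde J$ is the inverse of the duality mapping of $X^*$.

Brezis, Crandall and Pazy [2] carried the Moreau–Yosida regularization from Hilbert spaces to reflexive spaces whose norm and dual norm are strictly convex. Marques Alves and Svaiter [11] removed the restrictions on the space by setting, for $\lambda>0$,

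$$T_\lambda=\{(x,x^*)\in X\times X^*\mid \exists z^{**}\in X^{**}:\ x^*\in\widetilde T(z^{**}),\ \ 0\in\lambda x^*+\widetilde J(z^{**}-x)\}.\tag{1}$$

For $T$ of type (D), they proved that $T_\lambda$ is maximal monotone of type (D), everywhere defined and bounded on bounded sets. They also attached to each convex representation $h$ of $T$ a partial inf-convolution $h_\lambda$, whose conjugate and whose closure both represent $T_\lambda$ [11, Theorems 4.3 and 4.6].

Equation 1 makes sense for every $T$, and we ask how far the hypothesis of type (D) can be relaxed. Call $T$ *regularizable* if $T_\lambda$ is maximal monotone and is represented by the conjugates of all the functions $h_\lambda$ (Definition 3.1). Both requirements enter our converse results. We do not characterize the operators for which $T_\lambda$ is merely monotone.

The closest earlier results characterize type (D) by approximate solvability of perturbed inclusions. They are due to Marques Alves and Svaiter [10, 12] and Simons [16], and a weighted version was recently given by Yang [19]. These criteria translate $T$ in both $X$ and $X^*$, and their outcome is the same for all equivalent norms. Equation 1 contains translations in $X$ only, and we shall see that the answer then depends on the norm.

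In Section 3 we prove that regularizability does not depend on $\lambda$, and we characterize it. The criterion is Simons' negative infimum inequality [15], with the canonical extension of $x^*$ to $X^{**}$ replaced by the most favourable norm-preserving extension. When these extensions are unique, regularizable operators are of type (D), so the hypothesis of [11] cannot be weakened. In that case the translations in $X^*$ can also be deleted from the earlier criteria.

In Section 4 we construct regularizable operators that are not of type (D). Failures of type (D) go back to Gossez [7]; see also [1]. The task here is to make the failure invisible to the regularization, for a norm given in advance. We do this in every non-Asplund space, and in every non-reflexive space after an arbitrarily small change of norm. The operators are point-to-point and continuous, and they satisfy all conclusions of [11, Theorems 4.3 and 4.6] except that $T_\lambda$ is not of type (D).

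## 2 Basic Results and Notation

We write $\pi$ for the duality product on $X^{**}\times X^*$ and for its restriction to $X\times X^*$. For $\lambda>0$, $a\in X^{**}$ and $u\in X^*$, put

$$Q_\lambda(a,u)=\frac1{2\lambda}\|a\|^2+\frac\lambda2\|u\|^2,\qquad E_\lambda(a,u)=Q_\lambda(a,u)-\langle a,u\rangle .$$

Then $E_\lambda\ge0$, and $E_\lambda(a,u)=0$ exactly when $\lambda u\in\widetilde J(a)$.

Let $T$ be maximal monotone. Its *convex representations* are the convex, norm lower semicontinuous functions $h\geq\pi$ on $X\times X^*$ that equal $\pi$ on $T$. They form the family $\mathcal F_T$. Define on $X^{**}\times X^*$

$$\Phi_T(z^{**},u)=\sup_{(y,y^*)\in T}\ \langle y,u\rangle+\langle z^{**},y^*\rangle-\langle y,y^*\rangle .$$

This function is convex and weak\*×weak\* lower semicontinuous, and $\widetilde T=\{\Phi_T\le\pi\}$. Hence $u\in T_\lambda(x)$ if and only if some $z^{**}\in X^{**}$ satisfies

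$$\Phi_T(z^{**},u)\le\langle z^{**},u\rangle,\qquad E_\lambda(x-z^{**},u)=0.\tag{2}$$

Let $\sigma_T$ be the lower semicontinuous convex hull of the function equal to $\pi$ on $T$ and to $\infty$ elsewhere. The restriction of $\Phi_T$ to $X\times X^*$ is the least element of $\mathcal F_T$ [5], and $\sigma_T$ is the greatest [3]. Consequently,

$$h^*(u,z^{**})\ge\sigma_T^*(u,z^{**})=\Phi_T(z^{**},u),\qquad h\in\mathcal F_T,\tag{3}$$

where the star denotes the Fenchel conjugate.

**Theorem 2.1** ([10, 12, 16], [19, Corollary 3.1]) *For a maximal monotone operator $T$ and $\lambda>0$, the following are equivalent:*

1. *$T$ is of type (D);*
2. *$\Phi_T\ge\pi$ on $X^{**}\times X^*$;*
3. *$\inf_{(z,v)\in T}E_\lambda(x-z,v-x^*)=0$ for all $(x,x^*)\in X\times X^*$.*

For $h\in\mathcal F_T$ and $(x,u)\in X\times X^*$, set

$$h_\lambda(x,u)=\inf_{z\in X}\ h(z,u)+Q_\lambda(x-z,u).$$

This function is convex and majorizes $\pi$. By [11, Lemma 4.2], which does not assume type (D),

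$$h_\lambda^*(u,x^{**})=\min_{z^{**}\in X^{**}}\ h^*(u,z^{**})+Q_\lambda(x^{**}-z^{**},u).\tag{4}$$

The next lemma isolates the duality argument of [11, Lemma 4.5].

**Lemma 2.2** *For $h\in\mathcal F_T$, $x\in X$ and $\lambda>0$,*

$$0\le\inf_{(z,v)\in X\times X^*}\big\{(h-\pi)(z,v)+E_\lambda(x-z,v)\big\}=\max_{u\in X^*}\big\{\langle x,u\rangle-h_\lambda^*(u,x)\big\}<\infty .$$

*Proof* The function under the infimum is non-negative, and it is finite on $T$. It equals $h+k$, where $k(z,v)=Q_\lambda(x-z,v)-\langle x,v\rangle$ is convex and continuous. Since

$$k^*(-u,-z^{**})=Q_\lambda(x-z^{**},u)-\langle x,u\rangle,$$

the claim follows from the Fenchel duality theorem and Eq. 4. □

If $f\ge\pi$ is convex on $X\times X^*$, evaluation at a midpoint gives

$$\langle z-z',v-v'\rangle\ge-2(f-\pi)(z,v)-2(f-\pi)(z',v').\tag{5}$$

In particular, $\{f=\pi\}$ is monotone. We shall also use a standard test for maximality.

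**Lemma 2.3** *Let $S:X\rightrightarrows X^*$ be monotone and bounded on bounded sets, with $S(x)$ non-empty and convex for every $x$. If $S$ is closed under norm×weak\* limits of bounded nets, then $S$ is maximal monotone.*

*Proof* Let $(x,x^*)$ be monotonically related to $S$, and let $d\in X$. For $t>0$ and $u_t\in S(x+td)$ we have $\langle d,u_t-x^*\rangle\ge0$. A weak\* cluster point as $t\downarrow0$ is an element $u\in S(x)$ with $\langle d,u\rangle\ge\langle d,x^*\rangle$. Since $S(x)$ is convex and weak\* compact, and $d$ is arbitrary, $x^*\in S(x)$. □

## 3 Regularizable Operators

In this section $T:X\rightrightarrows X^*$ is an arbitrary maximal monotone operator.

**Definition 3.1** The operator $T$ is *regularizable with parameter* $\lambda>0$ if $T_\lambda$ is maximal monotone and, for every $h\in\mathcal F_T$, the function $(x,u)\mapsto h_\lambda^*(u,x)$ belongs to $\mathcal F_{T_\lambda}$.

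Let $m_\lambda(x)\geq0$ be the value in Lemma 2.2 for $h=\sigma_T$. By Eqs. 3 and 4,

$$m_\lambda(x)=\inf_{(z,v)\in X\times X^*}\big\{(\sigma_T-\pi)(z,v)+E_\lambda(x-z,v)\big\},\tag{6}$$

$$m_\lambda(x)=\max_{(z^{**},u)\in X^{**}\times X^*}\big\{\langle x,u\rangle-\Phi_T(z^{**},u)-Q_\lambda(x-z^{**},u)\big\}.\tag{7}$$

We first show that the vanishing of $m_\lambda$ can replace type (D). The proof in [11] obtains the two conditions of Eq. 2 from $\Phi_T\ge\pi$. Without that inequality, we obtain them by comparing approximate minimizers in Eq. 6 with one another.

**Lemma 3.2** *Suppose that $m_\lambda=0$ on $X$. Then $T$ is regularizable with parameter $\lambda$, and $T_\lambda$ is everywhere defined and bounded on bounded sets. Moreover, for each $(x,u)\in T_\lambda$ there is a bounded net $(z_\alpha,v_\alpha)$ in $X\times X^*$ such that*

$$v_\alpha\xrightarrow{w^*}u,\qquad(\sigma_T-\pi)(z_\alpha,v_\alpha)\to0,\qquad E_\lambda(x-z_\alpha,u)\to0 .\tag{8}$$

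*Proof* The function minimized in Eq. 6 is

$$f_x(z,v)=\sigma_T(z,v)+Q_\lambda(x-z,v)-\langle x,v\rangle .$$

For $\varepsilon>0$, the set $A_\varepsilon(x)=\{f_x\le\varepsilon\}$ is non-empty and convex. Since $\sigma_T$ has a continuous affine minorant, these sets are uniformly bounded for $\varepsilon\le1$ and $x$ in a bounded set.

Let $W(x)$ be the intersection, over $\varepsilon>0$, of their weak\*×weak\* closures in $X^{**}\times X^*$. It is non-empty, convex and compact for that topology. Let $S(x)$ be its projection to $X^*$. For $h\in\mathcal F_T$, put

$$G_h=\{(x,u)\in X\times X^*\mid h_\lambda^*(u,x)\le\langle x,u\rangle\}.$$

By Eqs. 3, 4 and 7,

$$h_\lambda^*(u,x)\ge(\sigma_T)_\lambda^*(u,x)\ge\langle x,u\rangle,\qquad (x,u)\in X\times X^*.\tag{9}$$

Thus $G_h\subset G_{\sigma_T}$, and $G_{\sigma_T}$ is monotone. Adding the two relations in Eq. 2 shows that $T_\lambda\subset G_{\sigma_T}$.

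We claim that $S\subset T_\lambda$. For $(z,v),(z',v')\in A_\varepsilon(x)$, Eq. 5 with $f=\sigma_T$ gives

$$\begin{aligned}E_\lambda(x-z,v')+E_\lambda(x-z',v)&=E_\lambda(x-z,v)+E_\lambda(x-z',v')-\langle z-z',v-v'\rangle\\&\le 2f_x(z,v)+2f_x(z',v')\le4\varepsilon .\end{aligned}$$

Take $(z^{**},u)\in W(x)$. For fixed $z\in X$, the function $E_\lambda(x-z,\cdot)$ is weak\* lower semicontinuous. Hence

$$E_\lambda(x-z,u)\le4\varepsilon\qquad\text{for all }(z,v)\in A_\varepsilon(x).\tag{10}$$

The function $E_\lambda(x-\cdot,u)$ is weak\* lower semicontinuous on $X^{**}$. Therefore $E_\lambda(x-z^{**},u)\le4\varepsilon$ for every $\varepsilon$, that is, $E_\lambda(x-z^{**},u)=0$. Next, $\Phi_T\le\sigma_T$ on $X\times X^*$, and both $\Phi_T$ and $Q_\lambda$ are weak\*×weak\* lower semicontinuous. It follows that

$$\Phi_T(z^{**},u)\le\langle x,u\rangle-Q_\lambda(x-z^{**},u)=\langle z^{**},u\rangle .$$

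So Eq. 2 holds, and the claim is proved.

In particular, $S$ is monotone. It has non-empty convex values and is bounded on bounded sets. Given $x$ and $\varepsilon\le 1$, the uniform boundedness noted above implies that $A_\varepsilon(x')\subset A_{2\varepsilon}(x)$ for all $x'$ close to $x$. Consequently, if $x_\alpha\to x$, every weak\*×weak\* cluster point of a net of points of $W(x_\alpha)$ lies in $W(x)$. This gives the closedness required in Lemma 2.3. Hence $S$ is maximal monotone, and

$$S=T_\lambda=G_{\sigma_T}.$$

The assertions on the domain and on boundedness follow. So does Eq. 8, by the definition of $S$ and Eq. 10.

Finally, let $h\in\mathcal F_T$. The operator $G_h\subset T_\lambda$ has convex values, which are non-empty by Lemma 2.2. It is closed under norm×weak\* limits of bounded nets, because along such nets $h_\lambda^*$ is lower semicontinuous and $\pi$ is continuous. Lemma 2.3 gives $G_h=T_\lambda$. Together with Eq. 9, this shows that $(x,u)\mapsto h^*_\lambda(u,x)$ belongs to $\mathcal F_{T_\lambda}$. □

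The next proof changes the parameter by factors smaller than 2, as in the classical argument for resolvents of accretive operators. Convexity takes the place of the contraction principle.

**Lemma 3.3** *If $m_\lambda=0$ on $X$ for one $\lambda>0$, then $m_\mu=0$ on $X$ for every $\mu>0$.*

*Proof* First let $\mu<\lambda$. The Cauchy–Schwarz inequality gives

$$Q_\lambda(a+b,u)\le Q_\mu(a,u)+Q_{\lambda-\mu}(b,u).$$

For $x,b\in X$, the equality $m_\lambda(x+b)=0$ and Eq. 7 therefore yield

$$\langle x,u\rangle-\Phi_T(z^{**},u)-Q_\mu(x-z^{**},u)\le E_{\lambda-\mu}(b,u).$$

The infimum of the right side over $b\in X$ is zero. Hence $m_\mu(x)=0$.

Now let $\lambda<\mu<2\lambda$, and put $s=\lambda/\mu\in(\frac12,1)$. The expression maximized in Eq. 7 equals

$$\inf_{(y,y^*)\in T}\langle z^{**}-y,u-y^*\rangle-E_\lambda(x-z^{**},u).$$

So a translation of $T$ in $X$ translates $m_\lambda$ and $m_\mu$, and it suffices to show that $m:=m_\mu(0)$ vanishes. Let $\Psi=\Phi_T+Q_\mu$. By Eqs. 6 and 7,

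$$\inf_{X\times X^*}\Psi\le m,\qquad\min_{X^{**}\times X^*}\Psi=-m .\tag{11}$$

Take $(y,v)\in X\times X^*$ and $(z^{**},u)\in X^{**}\times X^*$, and set

$$z_s^{**}=(1-s)y+sz^{**},\qquad u_s=(1-s)v+su .$$

We use $m_\lambda((1-s)y)=0$, then the identity $Q_\lambda(sa,\cdot)=sQ_\mu(a,\cdot)$, and then convexity of $\Phi_T$ and of the squared norm:

$$\begin{aligned}0&\le\Phi_T(z_s^{**},u_s)+Q_\lambda(sz^{**},u_s)-(1-s)\langle y,u_s\rangle\\&\le\Phi_T(z_s^{**},u_s)+sQ_\mu(z^{**},u_s)+(1-s)Q_\mu(y,u_s)\\&\le(1-s)\Psi(y,v)+s\Psi(z^{**},u).\end{aligned}$$

By Eq. 11, $0\le(1-2s)m$. Since $s>\frac12$ and $m\geq0$, we get $m=0$. Iterating this step covers every $\mu>\lambda$. □

For $u\in X^*$, denote the set of its norm-preserving extensions to $X^{**}$ by

$$\mathrm{HB}(u)=\{\xi\in X^{***}\mid \xi|_X=u,\ \|\xi\|=\|u\|\}.$$

It always contains the canonical extension $z^{**}\mapsto\langle z^{**},u\rangle$.

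**Theorem 3.4** *For a maximal monotone operator $T$ on a real Banach space, the following are equivalent:*

1. *$T$ is regularizable with some parameter $\lambda>0$;*
2. *$T$ is regularizable with every parameter $\lambda>0$;*
3. *$m_\lambda=0$ on $X$ for some $\lambda>0$;*
4. *for all $(z^{**},u)\in X^{**}\times X^*$,*

$$\Phi_T(z^{**},u)\ge\min_{\xi\in\mathrm{HB}(u)}\xi(z^{**}).\tag{12}$$

*In this case every $T_\lambda$ is everywhere defined and bounded on bounded sets.*

*Proof* Item 1, applied to $h=\sigma_T$, gives item 3 by Lemma 2.2. Item 3 gives item 2 and the final assertion by Lemmas 3.2 and 3.3. Item 2 contains item 1.

By Lemma 3.3 and Eq. 7, item 3 holds if and only if

$$\Phi_T(z^{**},u)\ge\langle x,u\rangle-Q_\lambda(x-z^{**},u)$$

for all $x$, $z^{**}$, $u$ and $\lambda$. Since $\inf_{\lambda>0}Q_\lambda(a,u)=\|a\|\|u\|$, this is the same as

$$\Phi_T(z^{**},u)\ge\sup_{x\in X}\big\{\langle x,u\rangle-\|u\|\,\|x-z^{**}\|\big\}.$$

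By the one-step extension in the proof of the Hahn–Banach theorem, the supremum is the least value that a norm-preserving extension of $u$ can take at $z^{**}$. So item 3 is equivalent to item 4. □

From now on we say simply that $T$ is *regularizable*. The space $X$ is *Hahn–Banach smooth* if $\mathrm{HB}(u)$ is a singleton for every $u\in X^*$ [14, 17]. Every space that is an M-ideal in its bidual has this property. Examples are $c_0(\Gamma)$ and the space of compact operators on a Hilbert space [8].

**Corollary 3.5** *Let $X$ be Hahn–Banach smooth, $T$ maximal monotone and $\lambda>0$. The following are equivalent:*

1. *$T$ is of type (D);*
2. *$\inf_{(z,v)\in T}E_\lambda(x-z,v)=0$ for every $x\in X$;*
3. *$T$ is regularizable.*

*Proof* Item 1 implies item 2 by Theorem 2.1. Item 2 gives $m_\lambda=0$ by Eq. 6, and hence item 3. Under item 3, Eq. 12 reads $\Phi_T\ge\pi$, so $T$ is of type (D). □

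## 4 Regularizable Operators That Are Not of Type (D)

We use the triangular sequences that James associated with non-reflexivity [9], with an additional condition on the norm.

**Definition 4.1** A *James system* is a pair of bounded sequences $(y_n)_{n\ge0}$ in $X$ and $(u_k)_{k\ge1}$ in $X^*$ such that $\langle y_n,u_k\rangle$ is $1$ for $k>n$ and $0$ for $k\le n$. Let $K_n$ be the weak\* closed convex hull of $\{u_k\mid k>n\}$, and let $K_\infty=\bigcap_nK_n$. The system is *flat* if

$$\limsup_{k\to\infty}\|v+u_k\|\le\|v+u'\|\tag{13}$$

for every $u'\in K_\infty$ and every $v$ in the norm closed convex cone generated by the $u_k$.

The set $K_\infty$ is non-empty by compactness. By density, it is enough to check Eq. 13 for finite combinations $v$ with non-negative rational coefficients.

Given a James system and $z\in X$, put $M(z)=\sup_k\langle z,u_k\rangle$ and

$$\tau_0(z)=1,\qquad\tau_n(z)=\min\Big\{1,\ M(z)-\max_{k\le n}\langle z,u_k\rangle\Big\}\quad(n\ge1).$$

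The sequence $\tau_n(z)$ decreases to zero. Hence the numbers $p_n(z)=\tau_{n-1}(z)-\tau_n(z)$, $n\geq1$, form a probability vector. Define

$$T(z)=\sum_{n\ge1}p_n(z)\,u_n .\tag{14}$$

Then $\langle y_n,T(z)\rangle=\tau_n(z)$, and each $\tau_n$ is Lipschitz with constant $L=2\sup_k\|u_k\|$. The running maximum is a discrete Skorokhod reflection. The summation by parts in the next proof is the one that underlies Gossez's example [7] and the tail operator [16].

**Lemma 4.2** *The operator in Eq. 14 is norm-to-norm continuous and maximal monotone. It has bounded range and is not of type (D).*

*Proof* The range lies in $K_0$. If a net of probability vectors converges coordinatewise to a probability vector, it converges in $\ell_1$. Therefore $T$ is continuous.

The definition of $\tau_n$ gives

$$\langle z,u_n\rangle\le M(z)-\tau_n(z),\quad\text{with equality if }p_n(z)>0 .\tag{15}$$

Indeed, $p_n(z)>0$ forces $\tau_n(z)<1$, and it forces the maximum over $k\le n$ to be attained at $k=n$. By Eq. 15,

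$$\langle z,T(z)-T(z')\rangle\ge-\sum_{n\ge1}\tau_n(z)\big(p_n(z)-p_n(z')\big).$$

Exchange $z$ and $z'$ and add. With $d_n=\tau_n(z)-\tau_n(z')$, so that $d_0=0$ and $d_n\to0$, we obtain

$$\langle z-z',T(z)-T(z')\rangle\ge\sum_{n\ge1}d_n(d_n-d_{n-1})=\frac12\sum_{n\ge1}(d_n-d_{n-1})^2\ge0 .$$

So $T$ is monotone, and it is maximal by Lemma 2.3.

Fix $u'\in K_\infty$ and a weak\* cluster point $\zeta\in X^{**}$ of $(y_n)$. We have $\langle y_n,u'\rangle=1$ for all $n$, and $\langle\zeta,u_k\rangle=0$ for all $k$. Equation 15 gives $\langle z,T(z)\rangle\ge M(z)-1$. Thus, for all $z\in X$,

$$\langle\zeta,u'\rangle=1,\qquad\langle\zeta,T(z)\rangle=0,\qquad\langle z,T(z)-u'\rangle\ge-1 .\tag{16}$$

It follows that $\Phi_T(2\zeta,u')\le1<2=\langle2\zeta,u'\rangle$. By Theorem 2.1, $T$ is not of type (D). □

**Theorem 4.3** *Let $T$ be the operator in Eq. 14 for a flat James system. Then $T$ is regularizable. Moreover, for every $\lambda>0$:*

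1. *for each $(x,u)\in T_\lambda$ there is a bounded sequence $(z_i)$ in $X$ with $\|T(z_i)-u\|\to0$ and $E_\lambda(x-z_i,T(z_i))\to0$;*
2. *for each $h\in\mathcal F_T$, the norm lower semicontinuous closure $\operatorname{cl}h_\lambda$ belongs to $\mathcal F_{T_\lambda}$;*
3. *$T_\lambda$ is not of type (D).*

*Proof* If $u\notin K_0$, choose $d\in X$ with $\langle d,u\rangle>M(d)$. Testing $\Phi_T$ at the points $(sd,T(sd))$, $s\to\infty$, shows that $\Phi_T(z^{**},u)=\infty$ for every $z^{**}$.

Now let $u\in K_0$. The numbers $t_n=\langle y_n,u\rangle$ decrease from $t_0=1$ to a limit $t=t(u)\ge0$. Put $w_n=t_{n-1}-t_n$. For every $N$,

$$u-\sum_{n\le N}w_nu_n\in t_NK_N .$$

This is clear for finite convex combinations of the $u_k$, and it passes to $K_0$ by weak\* compactness. Letting $N\to\infty$, we find $u'\in K_\infty$ such that

$$u=\sum_{n\ge1}w_nu_n+tu' .\tag{17}$$

Let $q$ be a finitely supported probability vector, and set

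$$\theta_n=\sum_{k>n}q_k,\qquad z_q=-\sum_{n\ge1}\theta_n(y_{n-1}-y_n).$$

Then $\langle z_q,u_n\rangle=-\theta_n$, so $\tau_n(z_q)=\theta_n$ and $T(z_q)=\sum_nq_nu_n$. Testing $\Phi_T$ at $(z_q,T(z_q))$ gives

$$\Phi_T(z^{**},u)\ge\sum_{n\ge1}\theta_n(q_n-w_n)+\sum_{n\ge1}q_n\langle z^{**},u_n\rangle .$$

For $N<k<l$, take $q_n=w_n$ for $n\le N$, $q_k=q_l=t_N/2$, and $q_n=0$ otherwise. The first sum is then at least

$$\theta_kq_k-\sum_{n>N}w_n=\frac{t_N^2}4-(t_N-t).$$

Let $k,l\to\infty$ along a subsequence that realizes $\limsup_k\langle z^{**},u_k\rangle$, and then let $N\to\infty$. We obtain

$$\Phi_T(z^{**},u)\ge\frac{t^2}4+\limsup_{k\to\infty}\langle z^{**},v_k\rangle,\qquad\text{where } v_k=\sum_{n\ge1}w_nu_n+tu_k .$$

Flatness and Eq. 17 give $\limsup_k\|v_k\|\le\|u\|$. Since $u'\in K_\infty$, we also have $\limsup_k\langle x,v_k\rangle\ge\langle x,u\rangle$ for every $x\in X$. Finally, $\langle z^{**},v_k\rangle\ge\langle x,v_k\rangle-\|x-z^{**}\|\|v_k\|$. Combining these estimates,

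$$\Phi_T(z^{**},u)+Q_\lambda(x-z^{**},u)\ge\langle x,u\rangle+\frac{t(u)^2}4 .\tag{18}$$

By Eq. 7, $m_\lambda=0$ on $X$, and $T$ is regularizable.

To prove item 1, let $(x,u)\in T_\lambda$. Equations 2 and 18 force $u\in K_0$ and $t(u)=0$. Thus $(w_n)$ is a probability vector and $u=\sum_nw_nu_n$. Take a net as in Eq. 8, and put $\varepsilon_\alpha=(\sigma_T-\pi)(z_\alpha,v_\alpha)$. Since $\Phi_T\le\sigma_T$,

$$\langle z-z_\alpha,T(z)-v_\alpha\rangle\ge-\varepsilon_\alpha\qquad\text{for all }z\in X .$$

The choices $z=z_\alpha\pm sy_n$, with $s>0$, give

$$|\tau_n(z_\alpha)-\langle y_n,v_\alpha\rangle|\le\varepsilon_\alpha/s+Ls\|y_n\| .$$

As $s$ is arbitrary, $\tau_n(z_\alpha)\to t_n$ for every $n$. Hence $p(z_\alpha)\to w$ coordinatewise, and therefore in $\ell_1$. So $T(z_\alpha)\to u$ in norm. Since the net is bounded, Eq. 8 now gives $E_\lambda(x-z_\alpha,T(z_\alpha))\to0$, and we can select the required sequence.

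For this sequence and any $h\in\mathcal F_T$,

$$h_\lambda(x,T(z_i))\le\langle x,T(z_i)\rangle+E_\lambda(x-z_i,T(z_i))\longrightarrow\langle x,u\rangle .$$

Since $\operatorname{cl}h_\lambda$ is convex and majorizes $\pi$, item 2 follows.

For item 3, take $\zeta$ and $u'$ as in Eq. 16, and choose $a\in X^{**}$ with $E_\lambda(a,u')=0$. Let $h=\sigma_T$. By item 2, Eq. 3 for $T_\lambda$, and Eq. 4,

$$\Phi_{T_\lambda}(2\zeta+a,u')\le h_\lambda^*(u',2\zeta+a)\le1+\langle a,u'\rangle<\langle2\zeta+a,u'\rangle .$$

Now apply Theorem 2.1. □

It remains to find flat systems. The next lemma corrects small errors without moving the functionals $u_k$, and hence without affecting flatness.

**Lemma 4.4** *Let $(y_n')_{n\ge0}$ in $X$ and $(u_k)_{k\ge1}$ in $X^*$ be bounded, and suppose that*

$$|\langle y_n',u_k\rangle-\mathbf 1_{k>n}|\le2^{-k-2}\qquad\text{for all }n,k.$$

*Then there is a sequence $(y_n)$ that forms a James system with $(u_k)$.*

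*Proof* Put $e_{n,0}=0$, $e_{n,k}=\langle y'_n,u_k\rangle-\mathbf 1_{k>n}$ for $k\geq1$, and $R_{ni}=e_{n,i+1}-e_{n,i}$. Then $\sum_{i\ge0}|R_{ni}|\le\frac12$ for every $n$. So the matrix $R$ acts with norm at most $\frac12$ on bounded sequences, both scalar and $X$-valued. With $\chi^k=(\mathbf 1_{k>n})_{n\ge0}$, telescoping gives

$$(\langle y_n',u_k\rangle)_{n\ge0}=(I+R)\chi^k .$$

The sequence $(y_n)=(I+R)^{-1}(y_n')$ has the required properties. □

**Theorem 4.5** *Suppose that one of the following holds:*

1. *$X$ is not an Asplund space;*
2. *$J(e)$ is not weakly compact for some $e\in X$;*
3. *$X$ is isomorphic to $C[0,\omega_1]$.*

*Then $X$, with its given norm, has a flat James system. Consequently, there is a continuous maximal monotone operator $T:X\to X^*$ with bounded range that is regularizable and is not of type (D).*

*Proof* *Case 1.* A space is Asplund if and only if every non-empty bounded subset of its dual has non-empty relatively weak\* open subsets of arbitrarily small diameter [4, 13]. After scaling, we may fix a non-empty bounded set $H\subset X^*$ in which all such subsets have diameter greater than 4. In this part of the proof, "open" means non-empty and relatively weak\* open in $H$.

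Given a finite-dimensional subspace $V\subset X^*$, every open set $O$ contains a point at distance greater than 1 from $V$. Otherwise $O$ would be covered by finitely many closed balls of radius 2. These balls are weak\* closed, so one of them would contain an open set, which is impossible.

We construct open sets $H=O_{-1}\supset O_0\supset O_1\supset\cdots$, vectors $a_n$ in the unit ball of $X$, and points $u_{n+1}\in O_n$. Suppose that $O_{n-1}$ and $u_1,\dots,u_n$ have been chosen. Pick a point of $O_{n-1}$ at distance greater than 1 from the span of $u_1,\dots,u_n$. This span is weak\* closed. Hence some $a_n\in X$ with $\|a_n\|\le1$ annihilates it and takes a value greater than 1 at the chosen point. Choose an open set $O\subset O_{n-1}$ on which $a_n>1$, and on which each of $a_0,\dots,a_n$ oscillates by at most $2^{-n-3}$.

Let $D_n$ be the finite set of combinations of $u_1,\dots,u_n$ with coefficients in $[0,n]\cap\frac1{n!}\mathbb Z$. For each $v\in D_n$ in turn, put $s=\sup_{u\in O}\|v+u\|$ and replace $O$ by

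$$\{u\in O\mid\langle d,v+u\rangle>s-2^{-n}\},$$

where $d$ is chosen in the unit ball of $X$ so that this set is non-empty. Call the final set $O_n$, and pick $u_{n+1}\in O_n$.

All $u_k$ with $k>n$ lie in $O_n$. Therefore, for $v\in D_n$ with its associated $s$ and $d$,

$$\|v+u_k\|\le s\le\langle d,v+u'\rangle+2^{-n}\le\|v+u'\|+2^{-n}\qquad(k>n,\ u'\in K_n).$$

Every non-negative rational combination of the $u_k$ belongs to $D_n$ for all large $n$. So Eq. 13 holds.

The limits $c_n=\lim_k\langle a_n,u_k\rangle$ exist and are at least 1. Moreover, $|\langle a_n,u_k\rangle-c_n|\le2^{-k-2}$ for $k>n$, while $\langle a_n,u_k\rangle=0$ for $k\le n$. Lemma 4.4 applies with $y_n'=a_n/c_n$.

*Case 2.* We may assume that $\|e\|=1$. The set $F=J(e)$ is bounded and weakly closed, but not weakly compact. Its weak\* closure in $X^{***}$ therefore contains a point $\xi\notin X^*$. Let $\bar u=\xi|_X$. As functionals on $X^{**}$, $\xi$ and $\bar u$ are distinct, and both take the value 1 at $e$. So they are linearly independent, and there is $\eta\in X^{**}$ with $\xi(\eta)=0$ and $\langle\eta,\bar u\rangle=1$.

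Start with $y_0'=e$. Suppose that $y_0',\dots,y_{k-1}'$ have been chosen, all taking the value 1 at $\bar u$. By approximating $\xi$, choose $u_k\in F$ with

$$|\langle\eta,u_k\rangle|\le2^{-k-2},\qquad|\langle y_n',u_k\rangle-1|\le2^{-k-2}\quad(n<k).$$

By Helly's lemma, choose $y_k'\in X$ of norm at most $\|\eta\|+1$ that agrees with $\eta$ on $\bar u,u_1,\dots,u_k$. Lemma 4.4 now produces a James system. It is flat, because $K_\infty\subset F$ and the norm equals $\langle e,\cdot\rangle$ on the cone generated by $F$.

*Case 3.* We use closed unbounded sets, as in Talagrand's study of norms on this space [18]. For $v\in X^*$, the function $f(\alpha)=\|v+\delta_\alpha\|$ is bounded and lower semicontinuous on $[0,\omega_1)$. Let $r$ be the infimum of the levels at which its sublevel sets are unbounded. Countable intersections of closed unbounded sets are closed and unbounded, and countable unions of bounded sets are bounded. So $\{f\le r\}$ is closed and unbounded, while $\{f<r\}$ is bounded. Hence $f$ is constant on a closed unbounded set $\Gamma_v$.

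Choose countable ordinals $\alpha_1<\alpha_2<\cdots$ such that $\alpha_{n+1}\in\Gamma_v$ for every rational combination $v$ of $\delta_{\alpha_1},\dots,\delta_{\alpha_n}$. Put $u_k=\delta_{\alpha_k}$, $y_0=1$ and $y_n=\mathbf 1_{(\alpha_n,\omega_1]}$. This is a James system with $K_\infty=\{\delta_\beta\}$, where $\beta=\sup_n\alpha_n$. The ordinal $\beta$ belongs to all the sets $\Gamma_v$ that were used, so Eq. 13 holds.

In each case, the last assertion follows from Lemma 4.2 and Theorem 4.3. □

By item 1 of Theorem 4.3, these operators also satisfy item 2 of Corollary 3.5. Thus the translations in $X^*$ cannot be removed from Theorem 2.1 in any of these spaces. In Case 2 we even have $T(x-\lambda e)=T(x)\in J(e)$. The inclusion $0\in\lambda T(z)+J(z-x)$ then has the exact solution $z=x-\lambda e$ for all $x$ and $\lambda$.

Say that a norm *detects type (D)* if every maximal monotone operator that is regularizable for this norm is of type (D).

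**Corollary 4.6**

1. *All equivalent norms on $X$ detect type (D) if and only if $X$ is reflexive. If $X$ is not reflexive, then for every $\varepsilon>0$ some $(1+\varepsilon)$-equivalent norm fails to detect it.*
2. *A separable space has an equivalent norm that detects type (D) if and only if its dual is separable.*
3. *The space $C[0,\omega_1]$ is Asplund, but none of its equivalent norms detects type (D).*
4. *For a locally compact Hausdorff space $\Omega$, the supremum norm of $C_0(\Omega)$ detects type (D) if and only if $\Omega$ is discrete. In particular, it does so on $c_0$, but not on the isomorphic space $c$.*

*Proof* In a reflexive space all maximal monotone operators are of type (D). If $X$ is not reflexive, fix $e$ with $\|e\|=1$ and put

$$|u|=\max\{\|u\|,\ (1+\varepsilon)|\langle e,u\rangle|\},\qquad u\in X^* .$$

This norm is weak\* lower semicontinuous, so it is dual to a $(1+\varepsilon)$-equivalent norm on $X$. The new duality mapping sends $(1+\varepsilon)e$ to

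$$\{u\mid\|u\|\le1,\ \langle e,u\rangle=(1+\varepsilon)^{-1}\}.$$

This set contains a translate of a ball of the non-reflexive space $e^\perp\subset X^*$, so it is not weakly compact. Item 1 follows from Theorem 4.5.

A separable space with non-separable dual is not Asplund, so Theorem 4.5 applies to all its equivalent norms. If $X^*$ is separable, then $X$ has an equivalent norm whose dual is locally uniformly rotund [4, Chapter II]. Such a norm is Hahn–Banach smooth. Indeed, let $\|u\|=1$ and $\xi\in\mathrm{HB}(u)$, and take a net $(v_\alpha)$ in the dual unit ball converging weak\* to $\xi$ in $X^{***}$. Then $\|v_\alpha+u\|\to2$, so $v_\alpha\to u$ in norm and $\xi=u$. Corollary 3.5 completes the proof of item 2.

Item 3 follows from Theorem 4.5 and the fact that $C(K)$ is Asplund for every scattered compact space $K$ [13].

If $\Omega$ is discrete, then $C_0(\Omega)$ is Hahn–Banach smooth. Otherwise $\Omega$ contains an infinite compact set $N$, and some $e\in C_0(\Omega)$ of norm one equals 1 on $N$. Then $J(e)$ contains infinitely many Dirac measures, so it is not weakly compact. This proves item 4. □

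We close by showing that, in every non-reflexive space and for every norm, some hypothesis on the operator is needed even for the monotonicity of its regularization.

**Proposition 4.7** *Let $X$ be non-reflexive and $\lambda>0$. There is a continuous maximal monotone operator $S:X\to X^*$ with bounded range such that $S_\lambda$ is not monotone.*

*Proof* The notion of a James system does not depend on the choice of equivalent norm, so the proof of Corollary 4.6 provides one. Take $T$, $u'$ and $\zeta$ as in Eq. 16. By the Bishop–Phelps theorem, there is a norm-attaining $j\in X^{**}$ so close to $-\zeta$ that $\langle j,T(z)-u'\rangle\ge\frac12$ for all $z$. Choose $v\in X^*$ with $E_1(j,v)=0$, and note that $v\neq0$.

For $r>0$, let $\phi(t)=r+\min\{1,\max\{t,0\}\}$ and

$$S(z)=4\|v\|^2\,(T(z)-u')+\phi(\langle z,v\rangle)\,v .$$

This operator is continuous and monotone, with bounded range, and hence maximal monotone. Let $s\in[r,r+1]$. Then $|\phi(t)-s|\le1$ and $t(\phi(t)-s)\ge-1$ for all real $t$. Consequently, with a constant $B$ independent of $r$, $s$ and $z$,

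$$\|S(z)-sv\|\le B,\qquad\langle z,S(z)-sv\rangle\ge-B,\qquad\langle j,S(z)-sv\rangle\ge\|v\|^2 .$$

Take $r$ such that $\lambda r\|v\|^2\ge2B$. For $\|x\|\le1$ and all $z\in X$, we then have

$$\langle z-x+\lambda sj,\ S(z)-sv\rangle\ge0 .$$

So $(x-\lambda sj,sv)\in\widetilde S$, while $E_\lambda(\lambda sj,sv)=0$. Thus $S_\lambda(x)$ contains both $rv$ and $(r+1)v$ for every $x$ in the unit ball, and $S_\lambda$ is not monotone. □
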